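# The Stationary Hybrid Proximal Method for Two Monotone Equilibrium Problems in $\mathbb R^n$ Has Last-Iterate Exponent $1/4+(1+o(1))/n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the speed of the hybrid proximal point method (PPM) on two monotone equilibrium problems with a common solution in $\mathbb R^n$. The parameters are constant and the proximal steps are exact. First we prove, without regularity assumptions, that both residuals at the $k$th iterate decay with an exponent larger than $1/4$ and at least $1/4+1/n-O(n^{-2}\log n)$. Next we construct, for every large $k$, two Lipschitz monotone variational inequalities showing that the worst-case exponent is at most $1/4+1/n+O(n^{-3/2})$. The exponent $1/2$, which is valid for a single problem, survives in the plane up to a logarithm and fails for all $n\ge11$.

**Keywords:** equilibrium problems, variational inequalities, hybrid proximal point methods, last-iterate rates, nonexpansive dynamics.

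## 1 Introduction

The proximal point method (PPM) of Martinet [10] and Rockafellar [13] solves a single monotone problem at a known speed: the residual of the $k$th iterate is $O(k^{-1/2})$ [3], and this order is attained already in the plane [7]. The method extends to equilibrium problems (EPs); see [4, 9]. Mordukhovich, Panicucci, Pappalardo, and Passacantando [11] proposed a hybrid PPM that finds a common solution of two EPs in $\mathbb R^n$ by alternating relaxed proximal steps. They proved convergence but gave no rate.

For alternating schemes, rates that depend on the instance are available under Hölder regularity [2]. Without regularity, Reich and Zalas [12, Theorem 3.2] obtained the rate $o(k^{-1/4})$ for the individual residuals of cyclic projections in Hilbert spaces, and their argument carries over to resolvents. For projections onto linear subspaces the exponent improves to $1/2$ [6, 12]. For two general monotone problems in a fixed dimension $n\ge2$, we know of no earlier bound with an exponent above $1/4$ and of no earlier example that excludes $1/2$.

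This raises the question of *how much speed the second problem costs in $\mathbb R^n$*. We show that the answer depends on $n$, and we find the leading term of this dependence.

Let $C\subset\mathbb R^n$ be closed and convex, and let $f\colon C\times C\to\mathbb R$ vanish on the diagonal. Following [1], denote by $\mathcal S(\mathrm{EP}_f)$ the set of points $\bar x\in C$ with $f(\bar x,y)\ge0$ for all $y\in C$. The bifunction $f$ is *monotone* if

$$f(x,y)+f(y,x)\le0\quad\text{for all }x,y\in C.\tag{1}$$

Fix $\alpha,\rho>0$. The *Auxiliary Equilibrium Problem* (AEP) centered at $x\in C$ asks for a point $J_fx\in C$ with

$$f(J_fx,y)+\alpha\langle J_fx-x,\,y-J_fx\rangle\ge0\quad\text{for all }y\in C.\tag{2}$$

For a second bifunction $g$, define $J_g$ in the same way with $\rho$ in place of $\alpha$. We call $(C,f,g)$ *admissible* if $f$ and $g$ are monotone, all these AEPs are solvable, and $\mathcal S:=\mathcal S(\mathrm{EP}_f)\cap\mathcal S(\mathrm{EP}_g)$ is nonempty. The residual

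$$r(x):=\max\{\|x-J_fx\|,\ \|x-J_gx\|\}\tag{3}$$

vanishes exactly on $\mathcal S$.

Let $\{x_k\}$ be generated by the hybrid PPM with fixed parameters and exact steps. Let $E_n(k)$ be the supremum of $r(x_k)/\|x_0-\bar x\|$ over all admissible data in $\mathbb R^n$, all $\bar x\in\mathcal S$, and all $x_0\ne\bar x$. The *last-iterate exponent* is $\theta_n:=\sup\{\theta: E_n(k)=O(k^{-\theta})\}$. Our main result is

$$\frac14+\frac1n-O\Big(\frac{\log n}{n^2}\Big)\ \le\ \theta_n\ \le\ \frac14+\frac1n+O\Big(\frac1{n^{3/2}}\Big).\tag{4}$$

Section 2 recalls the algorithm and bounds the residual from above, which gives the first inequality in (4). Section 3 constructs slow instances, which give the second. Throughout, $A\lesssim B$ means $A\le cB$ with $c$ depending only on $n$, the parameters of the algorithm, and the auxiliary integers fixed in the theorem being proved. In particular, $c$ never depends on $k$ or on the data.

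## 2 Upper Estimate for the Hybrid PPM

The following scheme is Algorithm 2 of [11] with constant parameters and zero errors.

**Algorithm A**

1. **(Initial Step).** Fix $\alpha,\rho>0$ and $\beta,\delta\in[0,1)$. Take $x_0\in C$ and $k=0$.
2. **(First Proximal Step).** Compute $z_k:=\beta x_k+(1-\beta)J_fx_k$.
3. **(Second Proximal Step).** Compute $u_k:=J_gz_k$.
4. **(Update).** Put $x_{k+1}:=\delta x_k+(1-\delta)u_k$, increase $k$ by one, and return to Step 2.

Nonexpansive dynamics is known to be isometric on its limit sets [5]. We prove a quantitative version of this fact: on every time interval, the orbit is approximately governed by one fixed list of at most $n/2$ frequencies. Dirichlet's pigeonhole argument then supplies near returns. Inequalities of Bernstein and Landau type show that the residual barely changes over such a return.

**Theorem 2.1. (last-iterate rate of Algorithm A).** *Let $(C,f,g)$ be admissible in $\mathbb R^n$, let $\bar x\in\mathcal S$, and let $\nu\ge0$ be an integer. Then for all $k\ge1$*

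$$r(x_k)\lesssim\|x_0-\bar x\|\,k^{-1/4-\tau},\qquad \tau:=\frac{1-\frac12(3/4)^\nu}{n+18\nu+22}.\tag{5}$$

**Proof.** After a translation and a dilation we may assume that $\bar x=0$ and $\|x_0\|=1$.

*Step 1: basic inequalities.* Adding two copies of (2) and using (1) shows that $J_f$ and $J_g$ are single-valued and firmly nonexpansive; cf. [4]. Denote the iteration map by $U$, and put $\varphi(x):=(x-J_fx,\ z-J_gz)$, where $z=\beta x+(1-\beta)J_fx$. Firm nonexpansiveness and the convexity of $\|\cdot\|^2$ give

$$\|Ux-Ux'\|^2\le\|x-x'\|^2-\kappa\|\varphi(x)-\varphi(x')\|^2,\qquad\kappa:=(1-\delta)(1-\beta^2).$$

Both $\|x-Ux\|$ and $r(x)$ are at most $2\|\varphi(x)\|$. Write $\varphi_t:=\varphi(x_t)$, $x_\infty:=0$, and $\varphi_\infty:=0$. Then

$$\|x_{s+1}-x_{t+1}\|^2\le\|x_s-x_t\|^2-\kappa\|\varphi_s-\varphi_t\|^2\quad\text{for all }s,t\in\mathbb N\cup\{\infty\}.\tag{6}$$

Thus $\|x_t\|\le1$, and $D_p(t):=\|x_{t+p}-x_t\|^2$ is nonincreasing in $t$. Summing (6) with $s=\infty$ gives the first estimate below, and hence $D_1(k)\lesssim1/k$. Summing (6) with $s=t+1$ then gives the second:

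$$\sum_{t\ge0}\|\varphi_t\|^2\lesssim1,\qquad\sum_{t\ge k}\|\varphi_{t+1}-\varphi_t\|^2\lesssim\frac1k.\tag{7}$$

It suffices to prove (5) for large $k$. Set

$$d:=\lfloor n/2\rfloor,\qquad\varepsilon:=k^{-1/(2d+18\nu+22)},\qquad K:=1000\,n^6\varepsilon^{-8},\qquad\Lambda:=\lceil2K/\varepsilon\rceil\lesssim\varepsilon^{-9}.$$

*Step 2: a common list of frequencies.* Equip $\mathbb T=\mathbb R/2\pi\mathbb Z$ with the normalized Lebesgue measure $d\omega$, and let $|\omega|$ be the distance to $0$ in $\mathbb T$. A *window* is a set $I$ of $N$ consecutive nonnegative integers. Define

$$X_I(\omega):=N^{-1/2}\sum_{t\in I}x_te^{-\mathrm it\omega},\qquad\Sigma_I(E):=\int_EX_IX_I^*\,d\omega,\qquad\mu_I(E):=\operatorname{tr}\Sigma_I(E).$$

Then $\mu_I$ is a symmetric measure of mass at most $1$. We claim that any two windows $I,I'$ of lengths $N\ge N'$ satisfy

$$\iint_{|\omega-\omega'|\ge K/N'}|\langle X_I(\omega),X_{I'}(\omega')\rangle|^2\,d\omega\,d\omega'\le\frac{200}K=\frac{\varepsilon^8}{5n^6}.\tag{8}$$

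To prove this, we may assume that $K/N'\le\pi$. Let $M(s,t):=\langle x_s,x_t\rangle$ on $I\times I'$ and $M:=0$ elsewhere. By (6) and polarization, $M$ has total variation at most $5$ along each diagonal. At most $2N$ diagonals are nonzero, and $|M|\le1$. Hence

$$\sum_{s,t}|M(s+q,t+q)-M(s,t)|^2\le20qN\quad\text{for all }q\ge1.$$

By Parseval's identity this means that

$$\iint|1-e^{\mathrm iq(\omega-\omega')}|^2\,|\langle X_I(\omega),X_{I'}(\omega')\rangle|^2\,d\omega\,d\omega'\le\frac{20q}{N'}.$$

Average over $1\le q\le\lceil2\pi N'/K\rceil$. This upper limit is at most $3\pi N'/K$, and the average of the first factor is at least $1$ on the domain in (8). The claim follows.

Call $(I,\omega)$ *heavy* if the closed arc of radius $K/N$ about $\omega$ has $\mu_I$-measure at least $\varepsilon^4/(2n)$. For a fixed $I$, let $E$ be the set of all $\omega$ for which $(I,\omega)$ is not heavy. Then (8) gives

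$$\frac{\mu_I(E)^2}n\le\operatorname{tr}\big(\Sigma_I(E)^2\big)\le\frac{\varepsilon^8}{2n}+\frac{\varepsilon^4}{2n}\,\mu_I(E),$$

so $\mu_I(E)\le\varepsilon^4$.

Attach to each heavy pair the doubled closed arc, of radius $2K/N$. No $n+1$ doubled arcs are pairwise disjoint, even if they come from different windows. Indeed, suppose otherwise, and consider the matrices $\Sigma_I$ of the original arcs. Each has an eigenvalue at least $\varepsilon^4/(2n^2)$. The corresponding $n+1$ unit eigenvectors have a singular Gram matrix, so two of them have an inner product of modulus at least $1/n$. The product of these two matrices then has trace at least $\varepsilon^8/(4n^6)$, contrary to (8).

By symmetry, at most $d$ pairwise disjoint doubled arcs lie in $(0,\pi)$. A family of compact intervals without $d+1$ pairwise disjoint members can be pierced by $d$ points. For finite families this follows from the greedy choice of right endpoints, and the general case follows by compactness. Hence there are $\vartheta_1,\dots,\vartheta_d$ such that, for every heavy pair $(I,\omega)$, the point $\omega$ is within $2K/N$ of $\{0,\pi,\pm\vartheta_1,\dots,\pm\vartheta_d\}$.

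Call a positive even integer $p$ a *return* if $|p\vartheta_j|\le\varepsilon$ for all $j$. We have proved that

$$\mu_I\{\omega:|p\omega|>2\varepsilon\}\le\varepsilon^4\quad\text{if $p$ is a return and $I$ has length at least }\Lambda p.\tag{9}$$

*Step 3: returns lose very little distance.* For $0<P\le k$, let $L(P)$ be the maximum of $\varepsilon^2$ and of all the numbers

$$|\langle x_{s+q},x_{t+q}\rangle-\langle x_s,x_t\rangle|\quad\text{with }s,\,t,\,s+q,\,t+q\in[k-P,k+P].$$

Thus $L(\cdot)$ is nondecreasing and $L(P)\le2$.

Take a return $p$ and an integer $N$ with $\Lambda p\le N\le k/3$, and put $L:=L(3N)$. Let $\mu_-$ and $\mu_+$ be the measures of the windows $[k-3N,k-2N)$ and $[k+2N,k+3N)$. The $q$th Fourier coefficient of $\mu_I$ is $N^{-1}\sum_{t,\,t+|q|\in I}\langle x_t,x_{t+|q|}\rangle$. Therefore all Fourier coefficients of $\mu_--\mu_+$ have modulus at most $L$.

For $q=lp$ with $l\in\{1,2\}$, put $\bar D_q^\pm:=\int|1-e^{\mathrm iq\omega}|^2d\mu_\pm$. Let $\chi(\theta):=|1-e^{\mathrm il\theta}|^2\chi_0(\theta/\varepsilon)$ on $[-\pi,\pi]$, where $\chi_0$ is a fixed smooth cutoff equal to $1$ on $[-2,2]$ and supported in $[-3,3]$. Since $\|\chi\|_1\lesssim\varepsilon^3$ and $\|\chi''\|_1\lesssim\varepsilon$, we have $|\hat\chi(j)|\lesssim\min\{\varepsilon^3,\varepsilon/j^2\}$. Hence $\sum_j|\hat\chi(j)|\lesssim\varepsilon^2$. Integrating $\chi(p\omega)$ against $\mu_--\mu_+$ and using (9), we obtain

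$$|\bar D_q^--\bar D_q^+|\lesssim\varepsilon^2L+\varepsilon^4\lesssim\varepsilon^2L.$$

For $|t-k|\le2N$, Parseval's identity and the monotonicity of $D_q$ give

$$\bar D_q^+-2q/N\le D_q(t)\le\bar D_q^-+4q/N.$$

Since $q/N\le\varepsilon^4$, it follows that

$$|D_q(t)-\bar D_q^-|\lesssim\varepsilon^2L\quad\text{for }q\in\{p,2p\}\text{ and }|t-k|\le2N.\tag{10}$$

By (9) we also have $\bar D_p^-\lesssim\varepsilon^2$ and $4\bar D_p^--\bar D_{2p}^-=\int|1-e^{\mathrm ip\omega}|^4d\mu_-\lesssim\varepsilon^4$. Consequently, for $|t-k|\le N$,

$$D_p(t)\lesssim\varepsilon^2,\qquad\|x_{t+2p}-2x_{t+p}+x_t\|^2=2D_p(t)+2D_p(t+p)-D_{2p}(t)\lesssim\varepsilon^2L.\tag{11}$$

*Step 4: self-improvement.* We show that every return $p\le k/(3\Lambda)$ satisfies

$$L(p/2)\lesssim\varepsilon^{1/2}L(3\Lambda p)^{3/4}.\tag{12}$$

Apply Step 3 with $N=\Lambda p$, and put $m:=\lceil L^{1/4}\varepsilon^{-1/2}\rceil<\Lambda$. Let $s\in[k-p,k+p]$, and let $t$ either lie in the same interval or be $\infty$. Define $w_l:=x_{s+lp}-x_{t+lp}$ and $a_l:=\|w_l\|^2-\|w_{l+1}\|^2$. For $0\le l\le m-2$, estimate (11) gives

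$$a_l-a_{l+1}=2\langle w_{l+1},w_{l+2}-2w_{l+1}+w_l\rangle+\|w_{l+2}-w_{l+1}\|^2+\|w_{l+1}-w_l\|^2\lesssim\varepsilon\sqrt L.$$

Since $a_0+\dots+a_{m-1}\le4L$, we get

$$a_0\lesssim L/m+m\varepsilon\sqrt L\lesssim\varepsilon^{1/2}L^{3/4}.$$

By (6), a shift by $q\le p$ steps decreases $\|x_s-x_t\|^2$ by an amount between $0$ and $a_0$. Polarization now yields (12).

*Step 5: conclusion.* Partition $\mathbb T$ into $\lceil2\pi/\varepsilon\rceil$ equal arcs. Classify the integers $t\in[0,k/(3\Lambda)]$ by their parity and by the arcs containing $t\vartheta_1,\dots,t\vartheta_d$. The largest class $A_0$ has $|A_0|\gtrsim\varepsilon^dk/\Lambda$, and all positive differences of its elements are returns.

Given $A_j$ of diameter $p_j$, divide its convex hull into $6\Lambda$ equal intervals, and let $A_{j+1}$ be the part of $A_j$ in the most populated one. Then

$$3\Lambda p_{j+1}\le p_j/2\qquad\text{and}\qquad|A_\nu|\gtrsim\varepsilon^{d+9\nu+9}k=\varepsilon^{-2}\sqrt k.$$

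For large $k$ the numbers $p_0,\dots,p_\nu$ are therefore returns. By (12), the quantities $L_j:=L(3\Lambda p_j)$ satisfy $L_{j+1}/\varepsilon^2\lesssim(L_j/\varepsilon^2)^{3/4}$. Hence $L_\nu\lesssim\varepsilon^{2-2(3/4)^\nu}$.

By (7), some positive $p\in A_\nu-\min A_\nu$ has $\|\varphi_{k+p}\|^2\lesssim1/|A_\nu|$. Put $y_t:=\varphi_{t+p}-\varphi_t$ and $N:=\Lambda p_\nu\ge|A_\nu|$. Estimates (6), (10), and (7) give

$$\sum_{t=k}^{k+N}\|y_t\|^2\lesssim\varepsilon^2L_\nu,\qquad\sum_{t\ge k}\|y_{t+1}-y_t\|^2\lesssim\frac1k.$$

Telescope $\|y_t\|^2$ from $t=k$ to the index of the smallest term in the first sum. The Cauchy–Schwarz inequality gives $\|y_k\|^2\lesssim1/N+\varepsilon\sqrt{L_\nu/k}$. Thus

$$r(x_k)^2\lesssim\|\varphi_{k+p}\|^2+\|y_k\|^2\lesssim\varepsilon^{2-(3/4)^\nu}k^{-1/2},$$

which implies (5) because $2d\le n$. $\triangle$

**Remark 2.1. (choice of $\nu$).** Taking $\nu=\lceil4\ln n\rceil$ gives $(3/4)^\nu\le1/n$, and the first inequality in (4) follows.

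### 2.1 Examples

The rate for a single problem persists for affine data and, up to a logarithm, in the plane. We keep the normalization and notation of the proof above.

**Example 2.1.** Let $C=\mathbb R^n$, and let both EPs be affine monotone variational inequalities. Then $U$ and $\varphi$ are linear. Summing (6) over an orthonormal basis of starting points gives $\sum_t\|\varphi U^t\|_F^2\le n/\kappa$ in the Frobenius norm. The terms are nonincreasing, so $r(x_k)\le2\sqrt{n/(\kappa k)}$. A bound of this type for projections appears in [6].

**Example 2.2.** Let $n=2$, as in the numerical tests of [11], and let the admissible data be arbitrary. Put $j_0:=\lceil\frac12\log_2k\rceil$. For $0\le j\le j_0$, some set of diameter $2^{-j}$ contains $x_t$ for $\gtrsim k4^{-j}$ indices $t\le k$. Subtracting the smallest of these indices gives a set $B_j$ of lags $p$ with $D_p(k)\le4^{-j}$. By (6),

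$$\sum_{t\ge k}\|\varphi_{t+p}-\varphi_t\|^2\lesssim4^{-j}\quad\text{for }p\in B_j.$$

Let $b_j$ be the mean of $\varphi_{k+p}$ over $p\in B_j$. By the Cauchy–Schwarz inequality, both $b_j$ and $b_{j+1}$ differ by $\lesssim2^{-j}(k4^{-j})^{-1/2}=k^{-1/2}$ from the mean of $\varphi_{k+p+q}$ over $B_j\times B_{j+1}$. Also $\|b_0\|\lesssim k^{-1/2}$ by (7), and $\|b_{j_0}-\varphi_k\|\lesssim k^{-1/2}$. Hence $r(x_k)\lesssim k^{-1/2}\log(k+1)$.

## 3 Lower Estimate for the Hybrid PPM

We now show that the term $1/n$ in (4) is the right one. Our orbits are built from *clocks*, that is, rotations in orthogonal planes with geometrically spaced frequencies. A clock takes a long time to return near an earlier position, so it can trigger a large residual at a prescribed moment. A single clock gives the correct order of the correction to $1/4$. Three clocks give the correct constant. Once the orbit is designed, we extend it to an operator by Kirszbraun's theorem, as is customary in performance estimation [14].

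**Theorem 3.1. (slow instances for Algorithm A).** *Fix the parameters of Algorithm A and positive integers $d,l$. Suppose that one of the following holds:*

*(a) $n\ge2d+1$ and $\tau=1/d$;*

*(b) $d\ge5$, $n\ge2d+4l+4$, and $\tau=\dfrac{l+10}{2d(l+3)}$.*

*Then for every sufficiently large $k$ there are a point $x_0\ne0$ and a monotone $\alpha$-Lipschitz mapping $F\colon\mathbb R^n\to\mathbb R^n$ with $F(0)=0$, both depending on $k$, with the following property. For*

$$C=\mathbb R^n,\qquad f(x,y)=\langle F(x),y-x\rangle,\qquad g(x,y)=x^{(n)}\big(y^{(n)}-x^{(n)}\big),$$

*where $x^{(n)}$ is the last coordinate of $x$, the data are admissible, $0\in\mathcal S$, and*

$$r(x_k)\gtrsim\|x_0\|\,k^{-1/4-\tau}.\tag{13}$$

**Proof.** We work with functions on $[-T,0]$, where $T$ is large. For $t'<t$ put $p:=t-t'$ and $\Delta\xi:=\xi(t)-\xi(t')$. A function written without an argument is evaluated at the later time $t$. The quantity

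$$\mathcal L[\xi]:=-\langle\Delta\dot\xi,\Delta\xi\rangle$$

is additive over orthogonal components of $\xi$. We will find a $C^1$ curve $\xi$ in $\mathbb R^{n-1}$ with $\|\xi\|\lesssim1$, and a continuous scalar function $\psi$ with $\psi\gtrsim T^{-1/4-\tau}$ on $[-1,0]$, such that

$$\mathcal L[\xi]\ge c\big(\|\Delta\dot\xi\|^2+(\Delta\psi)^2\big),\qquad-\langle\dot\xi,\xi\rangle\ge c\big(\|\dot\xi\|^2+\psi^2\big)\tag{14}$$

for some $c\in(0,1]$ independent of $T$.

*Step 1: from (14) to the theorem.* Put $\lambda:=(1-\beta)(1-\delta)$, $s:=c\lambda/2$, $T:=(k+1)s$, and $t_i:=-T+is$. For $0\le i\le k$ define

$$\xi_i:=\xi(t_i),\qquad v_i:=\xi(t_i)-\xi(t_{i+1}),\qquad\psi_i:=\int_{t_i}^{t_{i+1}}\psi\,dt.$$

Add one more triple $(\xi_i,v_i,\psi_i)=(0,0,0)$. Integrating (14) over a simultaneous time shift of length $s$ and using Jensen's inequality, we get for all $i,j$

$$\langle v_i-v_j,\xi_i-\xi_j\rangle\ge\frac2\lambda\big(\|v_i-v_j\|^2+(\psi_i-\psi_j)^2\big).\tag{15}$$

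This says exactly that the map $\xi_i\mapsto(\xi_i-4v_i/\lambda,\ 4\psi_i/\lambda)$ is nonexpansive. By Kirszbraun's theorem [8], a nonexpansive map from a subset of one Euclidean space into another extends nonexpansively to the whole space. We thus obtain maps $V$ and $\Psi$ on $\mathbb R^{n-1}$ with $V(\xi_i)=v_i$ and $\Psi(\xi_i)=\psi_i$ that satisfy the analogue of (15) for all pairs of points.

For $x=(\xi,\zeta)\in\mathbb R^{n-1}\times\mathbb R$, define

$$A(x):=\big(V(\xi)/\lambda,\ (\zeta-\Psi(\xi))/4\big).$$

We have $\frac14(a-b)a-\frac18(a-b)^2=\frac18(a^2-b^2)$ for all reals $a,b$, so (15) implies

$$\langle Ax-Ax',x-x'\rangle\ge2\|Ax-Ax'\|^2.$$

Hence $A$ is $\frac12$-Lipschitz and $I-A$ is bijective. The mapping $F:=\alpha A\circ(I-A)^{-1}$ satisfies

$$\alpha\langle F(y)-F(y'),y-y'\rangle\ge\|F(y)-F(y')\|^2,$$

so it is monotone and $\alpha$-Lipschitz. Moreover, $F(0)=0$, $J_f=I-A$, and $J_g(\xi,\zeta)=(\xi,\rho\zeta/(1+\rho))$.

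Algorithm A therefore updates the first component by $\xi\mapsto\xi-V(\xi)$. Starting from $x_0=(\xi_0,0)$, it reaches $x_k=(\xi_k,\zeta)$ for some $\zeta$, and

$$r(x_k)\ge\max\Big\{\frac{|\zeta-\psi_k|}4,\ \frac{|\zeta|}{1+\rho}\Big\}\ge\frac{\psi_k}{5+\rho}.$$

This gives (13). It remains to construct $\xi$ and $\psi$.

*Step 2: ramps and clocks.* For $0<W\le T$ put

$$\sigma_W:=\max\{1+t/W,0\},\qquad S_W:=\tfrac12\sigma_W^2,\qquad H_W:=t/T+S_W,\qquad m_W:=\min\{1,p/W\}.$$

The functions $S_W$ and $H_W$ are convex and nondecreasing. Also $-1\le H_W\le\frac12$ and $\dot H_W=1/T+\sigma_W/W\le2/W$. Considering $p\le W$ and $p>W$ separately, we find

$$\begin{gathered}\Delta S_W\le\sigma_W\Delta\sigma_W\le\sigma_Wm_W,\qquad\Delta H_W\le2m_W,\qquad\Delta\dot H_W=\Delta\dot S_W\le m_W/W,\\ \Delta S_W\,\Delta\dot S_W\le m_W^2\dot S_W,\qquad\Delta H_W\,\Delta\dot H_W\le2m_W^2\dot H_W.\end{gathered}\tag{16}$$

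For an integer $j\ge1$ and $\eta\in(0,1)$, the *clock* with data $(j,\eta,W)$ is the curve of unit vectors

$$\gamma(t):=j^{-1/2}\big(e^{\mathrm i\eta t/W},e^{\mathrm i\eta^2t/W},\dots,e^{\mathrm i\eta^jt/W}\big)\in\mathbb C^j=\mathbb R^{2j}.$$

Its largest frequency is $\omega:=\eta/W$, and $\Gamma:=\|\Delta\gamma\|^2$ depends only on $p$. If $p\le W$, the first coordinate turns through the angle $\eta m_W$. If $W\le p\le W\eta^{-j}$, some coordinate turns through an angle in $[\eta,1]$. Hence

$$\Gamma\ge\frac{\eta^2m_W^2}{2j}\quad\text{for }p\le W\eta^{-j}.\tag{17}$$

For a scalar function $R$ we have $\|\Delta(R\gamma)\|^2=(\Delta R)^2+R(t)R(t')\Gamma$. Differentiating under a simultaneous shift of $t$ and $t'$ gives

$$\mathcal L[R\gamma]=-\Delta R\,\Delta\dot R-\tfrac12\Gamma\big(\dot R(t)R(t')+R(t)\dot R(t')\big).\tag{18}$$

Since $\|\dot\gamma\|\le\omega$ and $\|\Delta\dot\gamma\|^2\le\omega^2\Gamma$, we also have

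$$\|\Delta(\dot R\gamma+R\dot\gamma)\|^2\le4\big[(\Delta\dot R)^2+\omega^2(\Delta R)^2+(\dot R^2+\omega^2R^2)\Gamma\big].\tag{19}$$

Formulas (18) and (19) hold equally for the single rotation $\gamma=e^{\mathrm i\omega t}$.

*Step 3: one clock and case (a).* Let $\sqrt T\le W<T$ and $\eta:=(W/T)^{1/j}$, so that (17) holds for all pairs of times. Define

$$\xi^{j,W}:=R\gamma,\qquad R:=1-c_0\eta^2H_W\in[\tfrac12,2],\qquad c_0:=\frac1{32j}.$$

By (16)–(18),

$$\mathcal L[\xi^{j,W}]\ge\tfrac14c_0\eta^2\Gamma\dot H_W-2c_0^2\eta^4m_W^2\dot H_W\ge\tfrac18c_0\eta^2\Gamma\dot H_W.$$

By (16) and (17), the right side of (19) is $\lesssim\omega^2\Gamma$. Furthermore, $\omega^2\le\eta^2/T\le\eta^2\dot H_W$. Thus $\xi=\xi^{j,W}$ satisfies

$$\mathcal L[\xi]\gtrsim\|\Delta\dot\xi\|^2+\eta^4m_W^2\dot H_W,\qquad-\langle\dot\xi,\xi\rangle=-R\dot R\gtrsim\|\dot\xi\|^2+\eta^2\dot H_W.\tag{20}$$

In case (a), take $j=d$, $W=\sqrt T$, and $\psi:=\eta^2W^{-1/2}S_W$. Then (16) and (20) give (14), and $\psi\gtrsim T^{-1/4-1/d}$ on $[-1,0]$. Unused coordinates are set to zero.

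*Step 4: two clocks and a rotation.* In case (b), put

$$Q:=\sqrt T,\qquad h:=T^{-1/d},\qquad b:=\lfloor h^{-1/(l+3)}\rfloor,\qquad a:=b^{-4},\qquad P:=Tb^{-2l},\qquad W:=Qb^{-l}.$$

Since $d\ge5$, for large $T$ we have

$$b\ge2,\qquad P\ge16Q,\qquad2\le W\le Q/2,\qquad h\le hb^{l-1}\le a.$$

We use the curves $\xi^{l,P}$ and $\xi^{d,Q}$, for which $\eta^2$ equals $a$ and $h$, respectively. We also use

$$\xi^0:=a(1-H_P)e^{\mathrm it/Q},\qquad\Gamma_0:=|1-e^{\mathrm ip/Q}|^2.$$

Formulas (16), (18), and (19) give

$$\mathcal L[\xi^0]\ge a^2\big(\tfrac14\Gamma_0-2m_P^2\big)\dot H_P,\qquad\|\Delta\dot\xi^0\|^2\lesssim a^2(m_P^2+\Gamma_0)\dot H_P.$$

In addition, $\langle\dot\xi^0,\xi^0\rangle\le0$ and $\|\dot\xi^0\|^2\lesssim a^2/T$. Set

$$\mathcal B:=a^2(m_P^2+\Gamma_0)\dot H_P+h^2m_Q^2\dot H_Q.$$

For a sufficiently small constant $c_1>0$, it follows from (20) that $\xi^1:=(\xi^{l,P},\xi^{d,Q},c_1\xi^0)$ satisfies

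$$\mathcal L[\xi^1]\gtrsim\|\Delta\dot\xi^1\|^2+\mathcal B,\qquad-\langle\dot\xi^1,\xi^1\rangle\gtrsim\|\dot\xi^1\|^2+a\dot H_P+h\dot H_Q.\tag{21}$$

The surplus $\mathcal B$ will compensate for a third clock, which is small and fast and is switched on only at time $-P$.

*Step 5: the third clock.* Let $\gamma$ be the clock with data $(l,1/b,W)$. Then (17) holds for $p\le Q$. The frequencies of $\gamma$ are integer multiples of $1/Q$, and the largest is $\omega=b^{l-1}/Q$. Therefore $\Gamma\le b^{2l-2}\Gamma_0$, and

$$h^2\Gamma\le a^2\Gamma_0,\qquad\omega^2\le1/P,\qquad1/Q\le\omega,\qquad h\omega\le a/Q.\tag{22}$$

With $c_2:=1/(48l)$, define

$$w:=c_2b^{-2}S_W,\qquad R:=S_P-w,\qquad\xi^2:=h\,(R\gamma,\ S_Q-w),\qquad\psi:=hb^{-2}W^{-1/2}S_W.$$

Both $R$ and $S_Q-w$ take values in $[0,\frac12]$, and $R\ge\frac14$ on $[-2Q,0]$. All increments of $S_P$, $S_Q$, $w$ and of their derivatives are nonnegative. Expanding (18), dropping nonnegative terms, and using (16) and (22), we obtain

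$$\mathcal L[\xi^2]\ge h^2\big(\Delta S_Q\,\Delta\dot w+\tfrac12\Gamma\dot w\,R(t')-2\Delta w\,\Delta\dot w\big)-\mathcal B.$$

There are three cases.

- If $t\le-W$, all terms containing $w$ vanish.
- If $t>-W$ and $p\le Q$, then (16) and (17) give $\frac12\Gamma\dot wR(t')\ge b^{-2}m_W^2\dot w/(16l)\ge3\Delta w\,\Delta\dot w$.
- If $t>-W$ and $p>Q$, then $\Delta S_Q\ge\frac18\ge3\Delta w$.

Also $(\Delta\psi)^2\lesssim h^2\Delta w\,\Delta\dot w$, because $\Delta S_W\le\Delta\sigma_W$. In all cases, therefore,

$$\mathcal L[\xi^2]+\mathcal B\ge h^2\Delta w\,\Delta\dot w\gtrsim(\Delta\psi)^2.\tag{23}$$

Next we estimate $\|\Delta\dot\xi^2\|^2$ by means of (19). We have $R\le\sigma_P$ and $|\dot R|\le2\omega\sigma_P$, so (16) and (22) yield

$$(\Delta\dot S_P)^2+\omega^2(\Delta S_P)^2\lesssim m_P^2\dot H_P,\qquad(\Delta\dot S_Q)^2\le m_Q^2\dot H_Q,\qquad(\dot R^2+\omega^2R^2)\Gamma\lesssim\Gamma\dot H_P.$$

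The remaining expression $(\Delta\dot w)^2+\omega^2(\Delta w)^2$ vanishes for $t\le-W$. For $t>-W$ it is at most $2b^{-2}m_W^2/P$. This is $\lesssim\Gamma\dot H_P$ when $p\le Q$, by (17), and it is $\lesssim m_Q^2\dot H_Q$ when $p>Q$. Multiplying by $h^2$ and using (22), we arrive at

$$\|\Delta\dot\xi^2\|^2\lesssim\mathcal B.\tag{24}$$

Finally, direct differentiation and (22) give

$$-\langle\dot\xi^2,\xi^2\rangle\ge h^2\big(\tfrac14\dot w-\dot H_P-\dot H_Q\big),\qquad\|\dot\xi^2\|^2\lesssim h^2\omega^2\le a\dot H_P,\qquad\psi^2\lesssim h^2\dot w.\tag{25}$$

By (21) and (23)–(25), the curve $\xi:=(\xi^1,c_3\xi^2)$ satisfies (14) for a sufficiently small constant $c_3>0$. It lies in a space of dimension $2d+4l+3\le n-1$. On $[-1,0]$ we have

$$\psi\gtrsim T^{-1/4}hb^{(l-4)/2}\gtrsim T^{-1/4}h^{\frac{l+10}{2(l+3)}}=T^{-1/4-\tau}.$$

This settles case (b). $\triangle$

**Remark 3.1. (choice of $d$ and $l$).** For large $n$, take $l=\lceil\sqrt n\rceil$ and $d=\lfloor n/2\rfloor-2l-2$ in case (b). Then $\tau=1/n+O(n^{-3/2})$, which completes the proof of (4). In particular, $n(\theta_n-1/4)\to1$, and $1/4$ is the best exponent valid in all dimensions.

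**Remark 3.2. (what remains open).** We have not determined the exact value of $\theta_n$ for any fixed $n\ge3$. Theorem 2.1 does not cover variable parameters, inexact steps, or the extragradient variant of the method.

### 3.1 Examples

**Example 3.1.** Case (a) with $d=5$ gives $\theta_n\le9/20$ for all $n\ge11$. Together with Example 2.2, this places the first dimension with $\theta_n<1/2$ between $3$ and $11$. In these instances the second EP is merely the minimization of $(x^{(n)})^2/2$.

**Example 3.2.** Algorithm 1 of [11] replaces the second proximal step by an extragradient step. For the mapping $(\xi,\zeta)\mapsto(0,\zeta)$ this step also leaves $\xi$ unchanged. Hence (13) holds for that algorithm on the same instances, with the same $\alpha,\beta,\delta$ and any extragradient stepsizes.

**Example 3.3.** The convergence theorems of [11] require only pseudomonotonicity, that is, $f(x,y)\ge0\Rightarrow f(y,x)\le0$. Under this weaker assumption no uniform last-iterate rate exists, even for $n=1$.

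Let $C=\mathbb R$, $g=0$, and $\epsilon\in[0,\frac12]$. Let $A$ be the odd function with

$$A(x)=\max\{\epsilon x,\ \tfrac12\min\{x,1-x\}\}\quad\text{for }x\ge0.$$

Put $F:=\alpha A\circ(I-A)^{-1}$ and $f(x,y):=F(x)(y-x)$. For $\epsilon>0$ the value $F(y)$ has the sign of $y$, so $f$ is pseudomonotone and $0$ is its only solution. Algorithm A reads $x_{k+1}=x_k-\lambda A(x_k)$, with $\lambda$ as in the proof of Theorem 3.1.

Start from $x_0=1$. Then $x_k=1$ when $\epsilon=0$, and $x_k=(1-\lambda/2)^k$ when $\epsilon=\frac12$. By continuity, for every large $k$ some $\epsilon>0$ gives $x_k=\frac12$, and then $r(x_k)=\frac14$.
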